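\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the outer invariance entropy formula for discrete-time linear systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete-time linear system on a connected Lie group and an admissible pair $(K,Q)$ with $Q$ compact, Colonius, Cossich and Santana bounded the outer invariance entropy by the sum of $\log|\lambda|$ over the unstable eigenvalues $\lambda$. They proved equality when the stable subgroup is closed and $K$ has positive Haar measure. We give a short, self-contained proof of this theorem, in which one application of Fubini's theorem replaces the passage to a homogeneous space.
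\end{abstract}

\textbf{MSC 2020.} 93B05, 37B40, 94A17, 22E15

\section{Introduction}

Invariance entropy goes back to Colonius and Kawan \cite{CK} and, in the form of feedback entropy, to Nair, Evans, Mareels and Moran \cite{NEMM}. One counts the controls needed to keep all initial states from a compact set $K$ inside a set $Q$ up to time $n$, and takes the exponential growth rate of this number. The outer invariance entropy $h_{\mathrm{inv,out}}(K,Q)$ is obtained by tolerating arbitrarily small excursions from $Q$. Kawan's monograph \cite{Kawan} presents the theory, including the formula for linear systems on Euclidean spaces. On Lie groups, Da Silva computed this entropy in continuous time, for linear systems in \cite{DS14} and for affine systems in \cite{DS15}.

Discrete time was treated by Colonius, Cossich and Santana \cite{CCS}. Their systems on a connected Lie group $G$ have the form
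\[
g_{k+1}=f_{u_{k}}(e)\,f_{0}(g_{k}),\quad u_{k}\in U,
\]
with an automorphism $f_{0}$ of $G$. For admissible pairs $(K,Q)$ with compact $Q$, their main theorem states that
\[
h_{\mathrm{inv,out}}(K,Q)\leq\sum_{|\lambda|>1}\log|\lambda|=h_{\mathrm{top}}(f_{0}),
\]
where $\lambda$ runs through the eigenvalues of $(df_{0})_{e}$, and that equality holds if the stable subgroup $G^{-}$ is closed and $K$ has positive Haar measure.

Most of the work lies in the lower bound, because contraction along $G^{-}$ spoils a direct comparison of volumes. The proof in \cite{CCS}, following \cite{DS14}, factors out $G^{-}$. It constructs a control system on $G/G^{-}$ and compares entropies by semi-conjugacy. It then derives nilpotency properties from the bracket relations between generalized eigenspaces, and uses them to verify the criterion for an invariant measure on $G/G^{-}$. Finally, it needs the quotient integral formula and the Jacobian of the induced map. We know of no earlier proof that avoids this route.

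The proof given here needs none of these steps. If $r$ controls steer $K$ into a compact set $N$ at time $n$, then $r$ left translates of $N$ cover $F=f_{0}^{n}(K)$. For closed $G^{-}$, Fubini's theorem turns this into the inequality
\[
\nu_{G}(F)\leq C\,r\,\nu_{G^{-}}(G^{-}\cap F^{-1}F)
\]
between Haar measures. Each of the two measures is a constant times the $n$-th power of a determinant, and the quotient of the determinants is $\prod_{|\lambda|>1}|\lambda|$. This is the lower bound.

Counting controls by volume is a standard idea, cf.\ \cite{CK,Kawan}, and the role of $G^{-}$ is known from \cite{DS14,CCS}. The inequality above is a Haar measure version of a familiar pigeonhole principle, cf.\ the orbit-stabilizer theorem for sets in Helfgott \cite[Lemma 4.1]{Helf}. Double counting of this kind is also common in product set estimates, cf.\ Tao \cite{Tao}. Our contribution is to use it in place of the quotient construction. For the upper bound we keep the short comparison with topological entropy used in \cite{DS15,CCS}.

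Section \ref{S2} describes the systems, and Section \ref{S3} contains the covering inequality. The theorem is stated and proved in Section \ref{S4}. Bowen's formula for $h_{\mathrm{top}}(f_{0})$, which \cite{CCS} quotes from \cite{Bow}, is verified in Section \ref{S5}, so that no result about entropy is assumed.

\section{Linear systems on Lie groups in discrete time\label{S2}}

This section fixes the notation and records the form of the solutions. Throughout, $G$ is a connected Lie group with identity $e$, Lie algebra $\mathfrak{g}$ and left Haar measure $\nu_{G}$. The following notion is taken from \cite{CCS}.

\begin{definition}
Let $0\in U\subset\mathbb{R}^{m}$. A control system $g_{k+1}=f_{u_{k}}(g_{k})$, $u_{k}\in U$, on $G$ is called linear when $f_{0}$ is an automorphism of $G$ and $f_{v}(g)=f_{v}(e)f_{0}(g)$ for all $v\in U$ and $g\in G$.
\end{definition}

Write $\varphi(k,g,u)$ for the state reached from $g$ at time $k$ under the control $u\in\mathcal{U}:=U^{\mathbb{N}_{0}}$. The definition gives $f_{v}(xy)=f_{v}(x)f_{0}(y)$, hence by induction on $k$
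\begin{equation}
\varphi(k,g,u)=\varphi(k,e,u)\,f_{0}^{k}(g). \label{sol}
\end{equation}
Put
\[
A:=(df_{0})_{e},\qquad J:=\prod_{|\lambda|>1}|\lambda|,
\]
where eigenvalues $\lambda$ of $A$ are always counted with algebraic multiplicity. Then $f_{0}(\exp X)=\exp(AX)$ for $X\in\mathfrak{g}$. Let $\mathfrak{g}=\mathfrak{g}^{+}\oplus\mathfrak{g}^{0}\oplus\mathfrak{g}^{-}$ be the splitting into the $A$-invariant subspaces belonging to the eigenvalues of modulus $>1$, $=1$ and $<1$. Thus
\begin{equation}
|\det A|=J\,\bigl|\det(A|_{\mathfrak{g}^{-}})\bigr|. \label{det}
\end{equation}
Since $A$ preserves brackets, $\mathfrak{g}^{-}=\{X;\ A^{n}X\rightarrow0\text{ as }n\rightarrow\infty\}$ is a subalgebra. The corresponding connected Lie subgroup $G^{-}$ is the \textbf{stable subgroup}. It is generated by $\exp\mathfrak{g}^{-}$, so $f_{0}(G^{-})=G^{-}$.

\begin{remark}
If $\alpha$ is an automorphism of any Lie group with left Haar measure $\nu$, then
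\begin{equation}
\nu(\alpha(E))=|\det(d\alpha)_{e}|\,\nu(E)\quad\text{for all Borel sets }E. \label{scale}
\end{equation}
This is the change of variables formula: since $\alpha(gx)=\alpha(g)\alpha(x)$, the matrix of $d\alpha$ in a left invariant frame is constant. In dimension zero, $\nu$ is a multiple of counting measure and the determinant is $1$.
\end{remark}

\section{Coverings by left translates\label{S3}}

A finite set $F$ which is covered by $r$ left cosets of a subgroup $H$ has at most $r\,|H\cap F^{-1}F|$ elements. In this section we prove a counterpart for Haar measure.

\begin{proposition}
\label{cover}Let $H$ be a closed subgroup of $G$ with left Haar measure $\nu_{H}$, and let $N\subset G$ be compact. There is a constant $C<\infty$ such that, for all $r\in\mathbb{N}$, every compact set $F$ covered by $r$ left translates of $N$ satisfies
\[
\nu_{G}(F)\leq C\,r\,\nu_{H}(H\cap F^{-1}F).
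\]
\end{proposition}

\begin{proof}
Fix a compact neighborhood $B$ of $e$ in $H$. Fubini's theorem, applied to the compact set $\{(g,b)\in G\times B;\ gb\in F\}$, gives
\[
\int_{B}\nu_{G}(Fb^{-1})\,d\nu_{H}(b)=\int_{FB^{-1}}\nu_{H}(B\cap g^{-1}F)\,d\nu_{G}(g).
\]
By (\ref{scale}), $\nu_{G}(Fb^{-1})=\nu_{G}(bFb^{-1})=|\det\mathrm{Ad}(b)|\,\nu_{G}(F)$. So the left side equals $c\,\nu_{G}(F)$ with $c:=\int_{B}|\det\mathrm{Ad}(b)|\,d\nu_{H}(b)>0$.

On the right side, the domain $FB^{-1}$ is covered by $r$ left translates of the compact set $NB^{-1}$. For $g=xb^{-1}$ with $x\in F$ and $b\in B$ we have
\[
B\cap g^{-1}F\subset H\cap bx^{-1}F\subset b\,(H\cap F^{-1}F),
\]
so the integrand is at most $\nu_{H}(H\cap F^{-1}F)$. The assertion follows with $C:=\nu_{G}(NB^{-1})/c$.
\end{proof}

\begin{example}
The effect of $B$ is already visible in $G=\mathbb{R}^{2}$. The map $\mathrm{diag}(2,1/2)^{n}$ takes the unit square to $F=[0,2^{n}]\times[0,2^{-n}]$. This set has area $1$, although of the order of $2^{n}$ unit squares are needed to cover it. Let $H$ be the vertical axis and $B=\{0\}\times[-1,1]$. Then $F-B$ has area at least $2^{n+1}$, while each covering square only grows to a rectangle of area $3$. After thickening in the stable direction, area detects the correct rate.
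\end{example}

\section{Outer invariance entropy\label{S4}}

In this section we prove the theorem of Colonius, Cossich and Santana. First we recall the two entropies involved, cf.\ Kawan \cite{Kawan} and Bowen \cite{Bow}. Logarithms have base $2$. We fix a left invariant Riemannian distance $\varrho$ on $G$ and write $N_{\varepsilon}(Q)$ for the open $\varepsilon$-neighborhood of a set $Q$.

Nonempty sets $K,Q\subset G$ form an \textbf{admissible pair} if $K$ is compact and every $g\in K$ has a control $u\in\mathcal{U}$ with $\varphi(k,g,u)\in Q$ for all $k\in\mathbb{N}_{0}$. Let $r_{\mathrm{inv}}(n,K,Q)$ be the least cardinality of a set $\mathcal{S}\subset\mathcal{U}$ which contains, for every $g\in K$, a control $u$ with $\varphi(k,g,u)\in Q$ for $k=1,\ldots,n$.

\begin{definition}
An admissible pair $(K,Q)$ with closed $Q$ has outer invariance entropy
\[
h_{\mathrm{inv,out}}(K,Q):=\sup_{\varepsilon>0}\,\limsup_{n\rightarrow\infty}\frac{1}{n}\log r_{\mathrm{inv}}(n,K,N_{\varepsilon}(Q)).
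\]
\end{definition}

For compact $Q$, every metric inducing the topology of $G$ gives the same value, because the sets $N_{\varepsilon}(Q)$ then form a neighborhood base of $Q$. So the choice of $\varrho$ is no restriction.

For topological entropy, consider the left invariant metrics
\[
\varrho_{n}(x,y):=\max_{0\leq k\leq n}\varrho(f_{0}^{k}(x),f_{0}^{k}(y)).
\]
A set is $(n,\varepsilon)$-separated if its distinct points have $\varrho_{n}$-distance at least $\varepsilon$. For compact $K$, let $s_{n}(\varepsilon,K)<\infty$ be the largest size of an $(n,\varepsilon)$-separated subset of $K$. By maximality, the open $\varrho_{n}$-balls of radius $\varepsilon$ around the points of such a largest subset cover $K$. One defines
\[
h_{\mathrm{top}}(f_{0}):=\sup_{K\text{ compact}}\ \sup_{\varepsilon>0}\ \limsup_{n\rightarrow\infty}\frac{1}{n}\log s_{n}(\varepsilon,K).
\]
In both definitions the supremum over $\varepsilon$ is also the limit as $\varepsilon\searrow0$.

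\begin{theorem}
[Colonius, Cossich and Santana \cite{CCS}]\label{main}Consider a discrete-time linear system on a connected Lie group $G$ and an admissible pair $(K,Q)$ with compact $Q$.

\begin{itemize}
\item[i)] With $\lambda$ running through the eigenvalues of $(df_{0})_{e}$,
\[
h_{\mathrm{inv,out}}(K,Q)\leq\sum_{|\lambda|>1}\log|\lambda|=h_{\mathrm{top}}(f_{0}).
\]

\item[ii)] If in addition $G^{-}$ is closed and $\nu_{G}(K)>0$, then
\[
h_{\mathrm{inv,out}}(K,Q)=\sum_{|\lambda|>1}\log|\lambda|=h_{\mathrm{top}}(f_{0}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $E\subset K$ be $(n,\varepsilon)$-separated with $s_{n}(\varepsilon,K)$ points. For each $x\in E$ choose a control $u_{x}$ which keeps $x$ in $Q$. Given $g\in K$, there is $x\in E$ with $\varrho_{n}(g,x)<\varepsilon$. By (\ref{sol}) and left invariance,
\[
\varrho(\varphi(k,g,u_{x}),\varphi(k,x,u_{x}))=\varrho(f_{0}^{k}(g),f_{0}^{k}(x))<\varepsilon,\quad0\leq k\leq n.
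\]
Hence $r_{\mathrm{inv}}(n,K,N_{\varepsilon}(Q))\leq s_{n}(\varepsilon,K)$, and so $h_{\mathrm{inv,out}}(K,Q)\leq h_{\mathrm{top}}(f_{0})$. The identity $h_{\mathrm{top}}(f_{0})=\log J$ is Bowen's formula, see Proposition \ref{bowen}.

(ii) Choose $\varepsilon>0$ such that $N_{\varepsilon}(Q)$ lies in a compact set $N$, and put $r_{n}:=r_{\mathrm{inv}}(n,K,N_{\varepsilon}(Q))$. If $\mathcal{S}$ is a set of controls realizing $r_{n}$, then (\ref{sol}) gives
\[
F:=f_{0}^{n}(K)\subset\bigcup_{u\in\mathcal{S}}\varphi(n,e,u)^{-1}N.
\]
Apply Proposition \ref{cover} with $H=G^{-}$. Since $f_{0}(H)=H$, we have $H\cap F^{-1}F=f_{0}^{n}(H\cap K^{-1}K)$. Using (\ref{scale}) in $G$ and in $H$, we obtain
\[
|\det A|^{n}\,\nu_{G}(K)\leq C\,r_{n}\,\bigl|\det(A|_{\mathfrak{g}^{-}})\bigr|^{n}\,\nu_{H}(H\cap K^{-1}K),
\]
with $C$ independent of $n$. As $H$ is closed, $H\cap K^{-1}K$ is compact in $H$ and has finite measure. Since $\nu_{G}(K)>0$, formula (\ref{det}) yields $r_{n}\geq c\,J^{n}$ for some $c>0$ and all $n\in\mathbb{N}$. Thus $h_{\mathrm{inv,out}}(K,Q)\geq\log J$, and (i) gives equality.
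\end{proof}

\begin{remark}
The argument for (ii) works for any closed subgroup $H$ with $f_{0}(H)=H$, for instance the closure of $G^{-}$. If $\mathfrak{h}$ is its Lie algebra, then every admissible pair with compact $Q$ and $\nu_{G}(K)>0$ satisfies
\[
h_{\mathrm{inv,out}}(K,Q)\geq\log|\det A|-\log\bigl|\det(A|_{\mathfrak{h}})\bigr|.
\]
\end{remark}

\begin{example}
The closedness assumption in (ii) cannot be omitted. Take $U=\{0\}$ and the automorphism $f_{0}(x,y)=(2x+y,x+y)$ of $G=\mathbb{R}^{2}/\mathbb{Z}^{2}$, whose stable subgroup is a dense line, cf.\ \cite{CCS}. For $K=Q=G$ one control suffices, so $h_{\mathrm{inv,out}}(K,Q)=0$, whereas $J=(3+\sqrt{5})/2$. Here $G^{-}\cap K^{-1}K$ is the whole line and has infinite measure.
\end{example}

\section{Topological entropy of the uncontrolled system\label{S5}}

For completeness, this section proves the classical formula used in Theorem \ref{main} (i). Both the result and the method, which is to measure $\varrho_{n}$-balls in exponential coordinates, are due to Bowen \cite[Corollary 16]{Bow}.

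\begin{proposition}
\label{bowen}With respect to a left invariant Riemannian distance on $G$, one has $h_{\mathrm{top}}(f_{0})=\log J$.
\end{proposition}

\begin{proof}
Let $D_{n}(\varepsilon)$ be the open $\varrho_{n}$-ball of radius $\varepsilon$ around $e$. As $x$ runs through a largest $(n,\varepsilon)$-separated subset of a compact set $K$, the balls $xD_{n}(\varepsilon)$ cover $K$, and the balls $xD_{n}(\varepsilon/2)$ are disjoint subsets of the relatively compact set $N_{\varepsilon}(K)$. Hence
\[
\frac{\nu_{G}(K)}{\nu_{G}(D_{n}(\varepsilon))}\leq s_{n}(\varepsilon,K)\leq\frac{\nu_{G}(N_{\varepsilon}(K))}{\nu_{G}(D_{n}(\varepsilon/2))}.
\]
It therefore suffices to show that $\frac{1}{n}\log\nu_{G}(D_{n}(\varepsilon))\rightarrow-\log J$ for all small $\varepsilon>0$.

Let $T$ be the linear map equal to $A$ on $\mathfrak{g}^{+}$ and to the identity on $\mathfrak{g}^{0}\oplus\mathfrak{g}^{-}$, so that $|\det T|=J$. Norm $\mathfrak{g}$ by the maximum of norms on these two summands. Choose a closed ball $W$ around $0$ such that $\exp$ is a diffeomorphism on a neighborhood of $W\cup AW$. For Borel sets $P\subset W$, the measure $\nu_{G}(\exp P)$ then lies between two fixed positive multiples of the Lebesgue measure of $P$. Let $\varepsilon$ be so small that $D_{0}(\varepsilon)\subset\exp W$.

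If $g\in D_{n}(\varepsilon)$, then $f_{0}^{k}(g)=\exp X_{k}$ with $X_{k}\in W$ for $0\leq k\leq n$. Injectivity of $\exp$ on $W\cup AW$ forces $X_{k+1}=AX_{k}$. So $X_{0}$ and $A^{n}X_{0}$ lie in $W$, and by the choice of the norm so does $T^{n}X_{0}$. Thus $D_{n}(\varepsilon)\subset\exp(W\cap T^{-n}W)$.

Conversely, fix $\theta\in(0,1)$. The operator $\theta^{n}A^{k}T^{-n}$ acts as $\theta^{k}(\theta A^{-1})^{n-k}$ on $\mathfrak{g}^{+}$ and as $\theta^{n-k}(\theta A)^{k}$ on $\mathfrak{g}^{0}\oplus\mathfrak{g}^{-}$. The maps in parentheses have spectral radius less than $1$ on the respective summands, so these operators are bounded uniformly in $0\leq k\leq n$. Hence there is $\delta>0$, independent of $n$, such that $P_{n}:=\delta\theta^{n}T^{-n}W$ satisfies
\[
A^{k}P_{n}\subset W\cap\exp^{-1}(D_{0}(\varepsilon)),\quad0\leq k\leq n.
\]
In particular, $P_{n}\subset W$ and $\exp P_{n}\subset D_{n}(\varepsilon)$.

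Taking measures in the two inclusions, we find $c_{1},c_{2}>0$, independent of $n$, with
\[
c_{1}\,\theta^{n\dim G}J^{-n}\leq\nu_{G}(D_{n}(\varepsilon))\leq c_{2}\,J^{-n}.
\]
Since $\theta\in(0,1)$ is arbitrary, the required limit follows.
\end{proof}

\end{document}
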